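# A Short Proof of the Regret Bound for Multi-Task Gaussian Process Upper Confidence Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-task Bayesian optimization searches for a design that performs well on several correlated tasks. The MT-GPUCB algorithm of Shen, Gnanasambandam, Wang and Kong evaluates one task per round, and their main theorem bounds its regret under any of three conditions. The original proof uses seven lemmas, a sequence of grids and an imported confidence theorem. This paper proves the whole theorem, with the same exploration parameters and constants, from three short lemmas. Both Bayesian conditions follow from comparing the query with one uniformly random point. The agnostic condition follows from one convexity inequality per round. No discretization is used, and the only probability inequalities taken as known are Markov's inequality, the union bound and the scalar Gaussian tail bound.

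**Keywords:** Multi-task Bayesian Optimization; Upper Confidence Bound; Regret Analysis; Random Comparison Point.

## 1 Introduction

Tuning a learning algorithm by cross-validation, or calibrating a simulator under several operating conditions, means optimizing several expensive and related functions. Bayesian optimization models such functions by a Gaussian process (GP) and uses the posterior to choose the next experiment. The GP-UCB rule of Srinivas et al. (2012) is a standard choice for one function, and Krause and Ong (2011) extended it to problems with contexts.

Shen et al. proposed a multi-task version, MT-GPUCB, which selects a design point and then evaluates only the most uncertain task there. Their Theorem 1 bounds the regret averaged over all tasks. It covers a GP prior on a finite set, a GP prior on a convex set, and a fixed function in a reproducing kernel Hilbert space (RKHS).

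Most of the work lies in two places. For a convex set, four lemmas build confidence intervals at the queries and on grids, and transfer them to the optimizer. For an RKHS function, the proof quotes Theorem 6 of Srinivas et al. (2012). That theorem combines Freedman's inequality with an induction over earlier confidence events, following Dani et al. (2008).

Our aim is to shorten both arguments and keep the statement intact. There are two contributions:

- The finite and convex cases come from one lemma, which bounds the regret of a round directly. Grids, simultaneous confidence intervals and the separate treatment of the query and the optimizer all disappear.
- The RKHS case is proved from the posterior formulas and the convexity of $q\mapsto\cosh\sqrt q$. It needs no Freedman inequality, mixing measure, finite-dimensional approximation or vector martingale theorem.

**Remark 1 (Discussion on related proofs).** For the Bayesian conditions, recent analyses of classical GP-UCB still use grids (Iwazaki, 2025; Zheng, 2026). We instead shrink the domain toward the optimizer and compare volumes. This device comes from online learning (Blum and Kalai, 1999; Hazan et al., 2007). We do not know of an earlier use for this regret bound.

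For the RKHS condition, the usual modern tool is the method of mixtures (Abbasi-Yadkori et al., 2011; Whitehouse et al., 2023). Maran and Szepesvári (2026, Lemma C.2) give a short one-step derivation. The resulting confidence radius, $B+\sqrt{2\gamma_t+2\log(1/\delta)}$, does not by itself prove Theorem 1. As the noise level grows, $\gamma_t\to0$ and the radius prescribed by the theorem tends to $\sqrt2B$, which is the smaller of the two when $B$ is small. Our deviation term is proportional to $\sqrt{\gamma_t}$, so this regime needs no separate argument.

The closest predecessor of our Lemma 3 is Martinez-Taboada et al. (2025), from whom we take the idea of applying $\cosh$ to a self-normalized error. They invoke a theorem of Pinelis (1994) and obtain Bernstein and Bennett bounds. We replace that theorem by the chord argument of Hoeffding (1963), applied to the squared norm. For ordinary vector martingales, bounds of the resulting form are known (Kallenberg and Sztencel, 1991; Pinelis, 1994; Juškevičius and Šileikis, 2026). The posterior inner product and the final summation by information gain are those of Srinivas et al. (2012), and are reproved here.

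Section 2 fixes notation, and Section 3 recalls the algorithm. Section 4 states the theorem, and Section 5 concludes. Appendix A contains the complete proof.

## 2 Theoretical Foundations of Gaussian Process Regression

Let $\mathcal X$ be the design space and $\mathcal Z=\{1,\dots,M\}$ the set of tasks, and write $z=(x,m)$. Let $k$ be a positive semidefinite kernel on $\mathcal X\times\mathcal Z$ with $k(z,z)\le1$, and let $\sigma>0$. A query at $z_t$ returns $y_t=f(z_t)+\epsilon_t$. With $\mathbf K_t=[k(z_i,z_j)]_{i,j\le t}$, $\mathbf k_t(z)=[k(z_i,z)]_{i\le t}$ and $\mathbf y_t=[y_i]_{i\le t}$, define

$$
\begin{aligned}
\mu_t(z)&=\mathbf k_t(z)^\top(\mathbf K_t+\sigma^2\mathbf I)^{-1}\mathbf y_t,\\
k_t(z,z')&=k(z,z')-\mathbf k_t(z)^\top(\mathbf K_t+\sigma^2\mathbf I)^{-1}\mathbf k_t(z'),\\
\sigma_t^2(z)&=k_t(z,z),
\end{aligned}\tag{1}
$$

where $\mu_0=0$ and $k_0=k$. Let $\mathcal F_t$ be the $\sigma$-field generated by $y_1,\dots,y_t$.

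In the *Bayesian model*, $f\sim\mathcal{GP}(0,k)$, and the $\epsilon_t$ are i.i.d. $N(0,\sigma^2)$ and independent of $f$. Given $\mathcal F_t$, the law of $f$ is then $\mathcal{GP}(\mu_t,k_t)$. This holds for adaptive queries because $z_t$ is fixed given $\mathcal F_{t-1}$, so Gaussian conditioning applies one observation at a time. Outside this model, (1) is simply a definition.

The maximum information gain, with repeated points allowed, is

$$
\gamma_T=\sup_{z_1,\dots,z_T}\tfrac12\log\det(\mathbf I+\sigma^{-2}\mathbf K_T).
$$

## 3 Multi-Task Gaussian Process Upper Confidence Bound

A bar denotes the average over tasks. Thus $\bar f(x)=\frac1M\sum_m f(x,m)$, and $\bar\mu_t$ and $\bar\sigma_t$ are defined in the same way.

> **Algorithm 1: MT-GPUCB (Shen et al.).** Given parameters $\beta_t\ge0$, do the following in each round $t\ge1$.
>
> **Step 1.** Take $x_t\in\arg\max_{x}\{\bar\mu_{t-1}(x)+\beta_t^{1/2}\bar\sigma_{t-1}(x)\}$.
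>
> **Step 2.** Take $m_t\in\arg\max_m\sigma_{t-1}(x_t,m)$, query $z_t=(x_t,m_t)$, and update (1).

As usual, the maximizers are assumed to exist and to be selected by a fixed measurable rule. Put $s_t=\sigma_{t-1}(z_t)$. Steps 1 and 2 give, respectively, the two inequalities

$$
\bar\mu_{t-1}(x)-\bar\mu_{t-1}(x_t)+\beta_t^{1/2}\big(\bar\sigma_{t-1}(x)+\bar\sigma_{t-1}(x_t)\big)
\le2\beta_t^{1/2}\bar\sigma_{t-1}(x_t)\le2\beta_t^{1/2}s_t\tag{2}
$$

for every $x\in\mathcal X$. The two maximizations enter the proof only through (2).

## 4 Regret Analysis for Multi-Task Gaussian Process Upper Confidence Bound

Let $x^*$ maximize $\bar f$. The regret of round $t$ is $r_t=\bar f(x^*)-\bar f(x_t)$, and the cumulative regret is $R_T=\sum_{t\le T}r_t$. Shen et al. take $k$ to be a product kernel and assume that $x^*$ maximizes every task. Neither restriction is needed below.

**Theorem 1 (Shen et al.).** *Fix $\delta\in(0,1)$ and assume any one of the following conditions.*

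1. *The Bayesian model holds, $\mathcal X$ is finite, and $\beta_t=2\log\big(M|\mathcal X|t^2\pi^2/(6\delta)\big)$.*

2. *The Bayesian model holds, and $\mathcal X\subset[0,r]^d$ is compact and convex. The sample paths are differentiable, and there are $a,b>0$ such that*
$$
\mathbb P\Big(\sup_{x\in\mathcal X}|\partial f(x,m)/\partial x_j|>L\Big)\le ae^{-(L/b)^2}\quad\text{for all }L>0,\ j\le d,\ m\le M.
$$
*The parameters are $\beta_t=2\log\big(2Mt^2\pi^2/(3\delta)\big)+2d\log\big(t^2rdb\sqrt{\log(4dMa/\delta)}\big)$.*

3. *The set $\mathcal X$ is arbitrary, and $f$ is a fixed element of the RKHS of $k$ with $\|f\|_k\le B$. The noise satisfies $|\epsilon_t|\le\sigma$ and $\mathbb E[\epsilon_t\mid\epsilon_1,\dots,\epsilon_{t-1}]=0$. The parameters are $\beta_t=2B^2+300\gamma_t\log^3(t/\delta)$.*

*Then, with $C=8/\log(1+\sigma^{-2})$, Algorithm 1 satisfies*

$$
\mathbb P\Big(R_T\le\sqrt{CT\beta_T\gamma_T}+2\ \text{ for all }T\ge1\Big)\ge1-\delta.
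$$

*Proof.* The argument is given in Appendix A. $\square$

The idea under conditions 1 and 2 is that a fixed point is unlikely to beat the query by more than $2\beta_t^{1/2}s_t$. The same is therefore true of a uniformly random point. But if the regret is large, every nearly optimal point beats the query by that margin, and the random point is nearly optimal with a probability we can bound from below.

Under condition 3, we measure the error $\mu_t-f$ in the norm whose reproducing kernel is $k_t$. A noiseless observation cannot increase this error. The noise adds centered steps whose squared lengths sum to at most $2\gamma_t$, so the error has the tail bound of a random walk.

**Remark 2 (Discussion on the parameters).** Condition 2 presupposes that its formula gives a real number $\beta_t\ge0$, since otherwise the algorithm is undefined. We impose nothing further. In particular, $t^2rdb\sqrt{\log(4dMa/\delta)}$, which is the number of grid points per axis in the original proof, may be fractional or less than one. The proof also shows that the additive $2$ can be dropped under conditions 1 and 3, and that $\beta_t=2B^2+24\gamma_t\log(t/\delta)$ suffices under condition 3.

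## 5 Conclusion

The regret bound for MT-GPUCB follows in full from a determinant identity, an averaged Gaussian tail bound and a chord inequality. Setting $M=1$ gives the corresponding proofs for GP-UCB. In the Bayesian model, the geometry of the domain enters only through the measure of the nearly optimal set. Estimating that measure directly may be useful for nonconvex domains and rougher priors.

## References

Abbasi-Yadkori, Y., D. Pál, and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems 24*, 2312–2320.

Blum, A. and A. Kalai (1999). Universal portfolios with and without transaction costs. *Machine Learning 35*, 193–205.

Dani, V., T. P. Hayes, and S. M. Kakade (2008). Stochastic linear optimization under bandit feedback. In *Conference on Learning Theory*.

Hazan, E., A. Agarwal, and S. Kale (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning 69*, 169–192.

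Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58*, 13–30.

Iwazaki, S. (2025). Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. arXiv:2506.01393.

Juškevičius, T. and M. Šileikis (2026). Concentration inequalities for vector-valued martingales. arXiv:2610.31449.

Kallenberg, O. and R. Sztencel (1991). Some dimension-free features of vector-valued martingales. *Probability Theory and Related Fields 88*, 215–247.

Krause, A. and C. S. Ong (2011). Contextual Gaussian process bandit optimization. *Advances in Neural Information Processing Systems 24*, 2447–2455.

Maran, D. and C. Szepesvári (2026). Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.

Martinez-Taboada, D., T. Gonzalez, and A. Ramdas (2025). Vector-valued self-normalized concentration inequalities beyond sub-Gaussianity. arXiv:2511.03606.

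Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *The Annals of Probability 22*(4), 1679–1706.

Shen, B., R. Gnanasambandam, R. Wang, and Z. Kong. Multi-task Gaussian process upper confidence bound for hyperparameter tuning. Manuscript, Virginia Tech.

Srinivas, N., A. Krause, S. M. Kakade, and M. W. Seeger (2012). Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory 58*(5), 3250–3265.

Whitehouse, J., Z. S. Wu, and A. Ramdas (2023). On the sublinear regret of GP-UCB. arXiv:2307.07539.

Zheng, Y. (2026). Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358.

## A Proof of Theorem 1

We first reduce the theorem to a bound for each round. Section A.1 proves that bound under conditions 1 and 2, and Section A.2 proves it under condition 3. Put $w_t=\sigma_t(z_t)/\sigma$.

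**Lemma 1.** *The sequence $\gamma_T$ is nondecreasing, and every sequence of queries satisfies*

$$
\sum_{t\le T}s_t^2\le\frac{C\gamma_T}4,\qquad\sum_{t\le T}w_t^2\le2\gamma_T.
$$

*Proof.* By (1), the Schur complement of $\mathbf K_{t-1}+\sigma^2\mathbf I$ in $\mathbf K_t+\sigma^2\mathbf I$ is $\sigma^2+s_t^2$. Hence

$$
\sum_{t\le T}\log(1+\sigma^{-2}s_t^2)=\log\det(\mathbf I+\sigma^{-2}\mathbf K_T)\le2\gamma_T.
$$

The summands are nonnegative, so $\gamma_T$ is nondecreasing. Since $s_t^2\in[0,1]$, concavity gives $s_t^2\log(1+\sigma^{-2})\le\log(1+\sigma^{-2}s_t^2)$, which proves the first bound.

By (1) again, $[k_t(z_i,z_j)]_{i,j\le t}=\sigma^2\mathbf I-\sigma^4(\mathbf K_t+\sigma^2\mathbf I)^{-1}$. The last diagonal entry of this matrix is $\sigma^2-\sigma^4/(\sigma^2+s_t^2)$. Thus $w_t^2=1-(1+\sigma^{-2}s_t^2)^{-1}\le\log(1+\sigma^{-2}s_t^2)$, which proves the second bound. $\square$

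It now suffices to show that, with probability at least $1-\delta$, every round satisfies

$$
r_t\le2\beta_t^{1/2}s_t+t^{-2}.\tag{3}
$$

Indeed, $\beta_t$ is nondecreasing under each condition, so Cauchy–Schwarz and Lemma 1 then give, for all $T$,

$$
R_T\le2\Big(\beta_TT\sum_{t\le T}s_t^2\Big)^{1/2}+\frac{\pi^2}6\le\sqrt{CT\beta_T\gamma_T}+2.
$$

### A.1 Proof of Theorem 1 under Conditions 1 or 2

Let $\nu$ be the uniform probability measure on $\mathcal X$. This is normalized counting measure under condition 1, and normalized volume in the affine hull of $\mathcal X$ under condition 2.

**Lemma 2.** *For all $t\ge1$, $\eta\ge0$ and $p>0$,*

$$
\mathbb P\Big(r_t>2\beta_t^{1/2}s_t+\eta\ \text{ and }\ \nu\{x:\bar f(x)\ge\bar f(x^*)-\eta\}\ge p\Big)\le\frac{e^{-\beta_t/2}}p.
$$

*Proof.* Let $D=\{x:\bar f(x)-\bar f(x_t)>2\beta_t^{1/2}s_t\}$, and fix $x\in\mathcal X$. Given $\mathcal F_{t-1}$, the difference $\bar f(x)-\bar f(x_t)$ is Gaussian with mean $\bar\mu_{t-1}(x)-\bar\mu_{t-1}(x_t)$. By the triangle inequality in $L^2$, its standard deviation is at most $\bar\sigma_{t-1}(x)+\bar\sigma_{t-1}(x_t)$.

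By (2), $x\in D$ requires this Gaussian to exceed its mean by more than $\beta_t^{1/2}$ standard deviations. Hence $\mathbb P(x\in D)\le e^{-\beta_t/2}$. Integrating over $x$ gives $\mathbb E\,\nu(D)\le e^{-\beta_t/2}$. Here Fubini's theorem applies because $\mathcal X$ is finite or the paths are continuous.

On the event in the lemma, $D$ contains every $x$ with $\bar f(x)\ge\bar f(x^*)-\eta$, so $\nu(D)\ge p$. Markov's inequality finishes the proof. $\square$

*Proof of Theorem 1 under condition 1.* Take $\eta=0$ and $p=1/|\mathcal X|$. The measure requirement in Lemma 2 always holds, since $\nu\{x^*\}=p$. Therefore (3) fails in round $t$ with probability at most $|\mathcal X|e^{-\beta_t/2}=6\delta/(M\pi^2t^2)$. These bounds sum to $\delta/M\le\delta$. $\square$

*Proof of Theorem 1 under condition 2.* Put $L=b\sqrt{\log(4dMa/\delta)}$ and $\tau_t=t^2rdL$. Let $E$ be the event that all $dM$ partial derivatives are bounded in absolute value by $L$ on $\mathcal X$. Then $\mathbb P(E^c)\le\delta/4$. On $E$, convexity and the mean value theorem give

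$$
\bar f\big(x^*+\theta(x-x^*)\big)\ge\bar f(x^*)-\theta Lrd=\bar f(x^*)-\theta\tau_tt^{-2}\qquad(x\in\mathcal X,\ 0\le\theta\le1).
$$

If $\tau_t\le1$, the choice $\theta=1$ and $x=x_t$ proves (3) on $E$.

If $\tau_t>1$, choose $\theta=1/\tau_t$. On $E$, we then have $\bar f\ge\bar f(x^*)-t^{-2}$ throughout the set $x^*+\tau_t^{-1}(\mathcal X-x^*)\subset\mathcal X$. This set has $\nu$-measure $\tau_t^{-\dim\mathcal X}\ge\tau_t^{-d}$. Lemma 2 with $\eta=t^{-2}$ and $p=\tau_t^{-d}$ yields

$$
\mathbb P\big(E\text{ holds and (3) fails in round }t\big)\le\tau_t^de^{-\beta_t/2}=\frac{3\delta}{2M\pi^2t^2}.
$$

The total failure probability is at most $\delta/4+\delta/(4M)\le\delta$. $\square$

### A.2 Proof of Theorem 1 under Condition 3

If $k\equiv0$, then $f\equiv0$ and there is no regret. We may therefore assume $\gamma_t>0$ for $t\ge1$. Since $f$ is fixed, $\mathcal F_t$ is also generated by $\epsilon_1,\dots,\epsilon_t$. On the RKHS of $k$, define

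$$
\langle h,h'\rangle_t=\langle h,h'\rangle_k+\sigma^{-2}\sum_{i\le t}h(z_i)h'(z_i),\qquad N_t=\|\mu_t-f\|_t.
$$

For $\mathbf v\in\mathbb R^t$, let $\boldsymbol\alpha=(\mathbf K_t+\sigma^2\mathbf I)^{-1}\mathbf v$. The function $g=\sum_i\alpha_ik(\cdot,z_i)$ has values $g(z_i)=v_i-\sigma^2\alpha_i$, so $\langle h,g\rangle_t=\sigma^{-2}\sum_iv_ih(z_i)$. Applying this with $\mathbf v=\mathbf k_t(z)$ and $\mathbf v=\mathbf y_t$, and using (1), we obtain

$$
\langle h,k_t(\cdot,z)\rangle_t=h(z),\qquad
\langle h,\mu_t-f\rangle_t=-\langle h,f\rangle_k+\sigma^{-2}\sum_{i\le t}\epsilon_ih(z_i).\tag{4}
$$

The first identity gives $\|k_t(\cdot,z)\|_t=\sigma_t(z)$. By Cauchy–Schwarz,

$$
|\mu_t(z)-f(z)|\le N_t\,\sigma_t(z)\quad\text{for all }z.\tag{5}
$$

**Lemma 3.** *For all $t\ge1$ and $u>0$, $\ \mathbb P(N_t>B+u)\le2e^{-u^2/(4\gamma_t)}$.*

*Proof.* Put $\xi=\epsilon_t/\sigma\in[-1,1]$ and $\phi=k_t(\cdot,z_t)/\sigma$, so that $\|\phi\|_t=w_t$. Define $\psi$ by $\mu_t-f=\psi+\xi\phi$. By (4),

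$$
\langle h,\psi\rangle_t=\langle h,\mu_{t-1}-f\rangle_{t-1}\quad\text{for all }h.
$$

Thus $\psi$, like $\phi$ and $\langle\cdot,\cdot\rangle_t$, is determined by $\mathcal F_{t-1}$. Taking $h=\psi$ and using $\|\psi\|_{t-1}\le\|\psi\|_t$ shows that $\|\psi\|_t\le N_{t-1}$.

Abbreviate $N=N_{t-1}$ and $w=w_t$. Then $\langle\psi,\phi\rangle_t=cNw$ for an $\mathcal F_{t-1}$-measurable $c\in[-1,1]$, where we set $c=0$ if $Nw=0$. Expanding $\|\psi+\xi\phi\|_t^2$ gives

$$
N_t^2\le N^2+2c\xi Nw+w^2=\frac{1+c\xi}2(N+w)^2+\frac{1-c\xi}2(N-w)^2.
$$

The two weights are nonnegative, sum to one, and each has conditional mean $1/2$. For $\lambda>0$, the function $q\mapsto\cosh(\lambda\sqrt q)=\sum_{j\ge0}\lambda^{2j}q^j/(2j)!$ is increasing and convex on $[0,\infty)$. Consequently,

$$
\begin{aligned}
\mathbb E[\cosh(\lambda N_t)\mid\mathcal F_{t-1}]
&\le\tfrac12\cosh(\lambda(N+w))+\tfrac12\cosh(\lambda(N-w))\\
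&=\cosh(\lambda N)\cosh(\lambda w)\le\cosh(\lambda N_{t-1})\,e^{\lambda^2w_t^2/2}.
\end{aligned}
$$

Since $w_t$ is $\mathcal F_{t-1}$-measurable, the expectation of $\cosh(\lambda N_t)\exp(-\frac{\lambda^2}2\sum_{i\le t}w_i^2)$ is nonincreasing in $t$. At $t=0$ it equals $\cosh(\lambda\|f\|_k)\le e^{\lambda B}$. Lemma 1 therefore gives $\mathbb E\cosh(\lambda N_t)\le e^{\lambda B+\lambda^2\gamma_t}$.

By Markov's inequality and $\cosh x\ge e^x/2$, we get $\mathbb P(N_t>B+u)\le2e^{\lambda^2\gamma_t-\lambda u}$. Take $\lambda=u/(2\gamma_t)$. $\square$

*Proof of Theorem 1 under condition 3.* In the first round, $N_0\le B\le\beta_1^{1/2}$. For $t\ge2$, put $u=\sqrt{12\gamma_t\log(t/\delta)}$. Since $300\log^2(t/\delta)>300\log^22>24$,

$$
(B+u)^2\le2B^2+24\gamma_t\log(t/\delta)\le\beta_t.
$$

Lemma 3 and $\gamma_{t-1}\le\gamma_t$ give

$$
\mathbb P\big(N_{t-1}>\beta_t^{1/2}\big)\le2(\delta/t)^3\le\delta/t^2.
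$$

These bounds sum over $t\ge2$ to less than $\delta$. So, with probability at least $1-\delta$, we have $N_{t-1}\le\beta_t^{1/2}$ in every round.

On that event, averaging (5) over the tasks gives $|\bar f-\bar\mu_{t-1}|\le\beta_t^{1/2}\bar\sigma_{t-1}$ on $\mathcal X$. Hence $r_t$ is at most the left side of (2) at $x=x^*$, and (3) follows. $\square$
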